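\documentclass[12pt]{article}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\ep}{\varepsilon}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\dv}{\operatorname{div}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\pro}{\noindent{\bf Proof. \hspace{2mm}}}
\newcommand{\eop}{\hfill $\Box$ \medskip}

\begin{document}

\title{{\Large Green's Second Identity for Venttsel Problems with
Constant Coefficients: a Classification in Dimensions Two and Three}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we ask on which bounded $C^2$ domains a constant
coefficient elliptic equation with the Venttsel boundary operator
$\alpha^{ij}\partial_{ij}+\partial_\nu$ satisfies Green's second identity
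for some choice of weights. We give the complete answer in dimensions
two and three. Apart from the isotropic case, the domains are balls
and tubes of one critical radius, and certain domains bounded by ovals
or surfaces of revolution. For the boundary operator
$\gamma\Delta_{\partial\Omega}+\partial_\nu$ we answer the question in every
dimension. If the interior equation is anisotropic, the identity then
holds exactly when there is no drift and the domain is a regular tube
of radius $2\gamma$ about a product of submanifolds of the eigenspaces
of the coefficient matrix.
\end{abstract}

\section{Introduction}

In this paper we study the symmetry of elliptic boundary value
problems of Venttsel type. We begin by stating the question.

Let $\Omega\subset\RR^n$, $n\geq2$, be a bounded connected open set with a
$C^2$ boundary $\Gamma$, and consider the operators
\begin{equation}\label{ops}
\LL y=a^{ij}D_{ij}y+b^iD_iy+cy\quad\mbox{in }\Omega,\qquad
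\BB y=\alpha^{ij}\partial_{ij}y+\partial_\nu y\quad\mbox{on }\Gamma .
\end{equation}
All coefficients are constants, and the matrices $a=\{a^{ij}\}$ and
$\alpha=\{\alpha^{ij}\}$ are symmetric and positive definite. The
tangential derivatives $\partial_{ij}$ and the inward normal derivative
$\partial_\nu$ are defined in Section 2. These assumptions are kept
throughout. We call the problem {\em symmetrizable} if there are
finite Borel measures $\mu_\Omega$ on $\Omega$ and $\mu_\Gamma$ on $\Gamma$, not
both zero, such that
\begin{equation}\label{green}
\int_\Omega(w\LL y-y\LL w)\,d\mu_\Omega+\int_\Gamma(w\BB y-y\BB w)\,d\mu_\Gamma=0
\end{equation}
for all $y,w\in C^2(\bar\Omega)$. For which coefficients and which
domains does this happen?

The question comes from optimal control. Luo \cite{luo} treated the
state equation $\LL y=0$, $\BB y=\varphi(\cdot,y,u)$ with $a=\alpha=I$
and $b=0$. There (\ref{green}) holds on every domain, so the adjoint
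state is governed by the same operators as the state. His paper ends
with the remark that Green's second identity is lacking for the
general operators (\ref{ops}). We show that it can survive, with
weights, but only on very special domains. For example, if
$\alpha=\gamma I$, $b=0$ and the eigenvalues of $a$ are distinct, then
the problem is symmetrizable if and only if $\Omega$ is a ball of radius
$2\gamma$. The radius depends neither on $a$ nor on $n$.

For the solvability of Venttsel problems we refer to \cite{lt} and
\cite{anps}. Symmetric problems have been well studied, see
\cite{fggor}, \cite{pos} and \cite{gv}. In those works the boundary
operator is built from the conormal derivative or from a symmetric
form, so that symmetry places no restriction on the shape of the
domain. The principle that a diffusion is symmetrizable when its drift
is a gradient goes back to Kolmogorov \cite{kol}, and Lemma \ref{crit}
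below is an instance of it. Harrison and Williams \cite{hw} answered a
related question for obliquely reflected Brownian motion by finding
the reflection fields which give exponential stationary densities. For
(\ref{ops}) the coefficients are fixed, and symmetry becomes an
overdetermined system for the hypersurface $\Gamma$. As far as we know
this system has not been considered before.

In Section 2 we derive the system. In Section 3 we solve it, in every
dimension, when $\alpha$ is a scalar matrix and when $a$ has an
eigenvalue of multiplicity $n-1$. In Section 4 we show that no other
case occurs for $n=3$. The classification for $n=2,3$ is stated and
proved in Section 5. Section 6 contains comments on the control
problem and on what remains open for $n\geq4$.

\section{State Equation}

Let $N=-\nu$ be the outward unit normal and $P=I-N\otimes N$. The
tangential gradient is $\partial=PD$, and
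$\partial_{ij}=\partial_i\partial_j$, $\partial_\nu y=\nu\cdot Dy$. We write
$S=\partial N$ for the shape operator and $H=\operatorname{tr}S$, so
that $S\geq0$ on a convex domain. Put $\beta=\alpha^{-1}$, $k=a^{-1}b$,
$\rho=e^{k\cdot x}$ and
\[
A=aN\cdot N,\qquad B=\beta N\cdot N,\qquad
\tau=\frac{aN}{A}-N,\qquad \sigma=\frac{\beta N}{B}-N .
\]
The fields $\tau$ and $\sigma$ are tangential, and
$\partial\log A=2S\tau$. The inverse $Q$ of $P\alpha$ on the tangent
space satisfies
\begin{equation}\label{Q}
Qv=\beta v-\frac{\beta v\cdot N}{B}\,\beta N,\qquad QP\alpha N=-\sigma .
\end{equation}
We will use the formula $\int_\Gamma\partial_iX^i\,ds=\int_\Gamma HX\cdot N\,ds$
for $C^1$ vector fields, see Lemma 16.1 of \cite{gt}.

\begin{lemma}\label{crit}
The problem is symmetrizable if and only if
\begin{equation}\label{E0}
2S\tau+H\sigma+Pk=Q\tau\quad\mbox{on }\Gamma .
\end{equation}
Up to a common constant factor the measures are then
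$d\mu_\Omega=\rho\,dx$ and $d\mu_\Gamma=\rho A\,ds$.
\end{lemma}

\pro We have $\rho\LL y=\dv(\rho aDy)+c\rho y$, $aN=A(N+\tau)$ and
$\BB y=\partial_i(\alpha\partial y)^i-N\cdot Dy$. Integration by parts in
$\Omega$ and on $\Gamma$ gives
\begin{equation}\label{defect}
\int_\Omega\rho(w\LL y-y\LL w)\,dx+\int_\Gamma\rho A(w\BB y-y\BB w)\,ds
=\int_\Gamma\rho A\,Z\cdot(w\partial y-y\partial w)\,ds,
\end{equation}
where $Z=\tau+P\alpha(HN-Pk-2S\tau)$. By (\ref{Q}), equation (\ref{E0})
says that $QZ=0$. Hence it is sufficient.

Conversely, assume (\ref{green}). For $w\in C_c^\infty(\Omega)$ and smooth
$y$, the distribution $V=b\mu_\Omega-aD\mu_\Omega$ annihilates $wDy-yDw$.
Replacing $(w,y)$ by $(wy,1)$ we see that it annihilates $D(wy)$, and
therefore $wDy$. Taking $y=x_i$ gives $V=0$, so $d\mu_\Omega=c_0\rho\,dx$
for a constant $c_0$. Next let $y$ coincide near $\Gamma$ with the
distance to $\Gamma$. Then (\ref{green}) gives
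$d\mu_\Gamma=c_0\rho A\,ds$, and so $c_0\neq0$. Thus the right hand side
of (\ref{defect}) always vanishes, and the argument used for $V$ gives
$Z=0$. \eop

Since $\Gamma$ is compact, (\ref{E0}) restricts the coefficients.

\begin{lemma}\label{coef}
If the problem is symmetrizable, then $b=0$ and $\alpha$ acts as a
scalar on each eigenspace of $a$.
\end{lemma}

\pro Let $e$ be a unit eigenvector of $a$ and $\ell=e\cdot x$. At
points where $\ell$ attains its maximum and its minimum on $\bar\Omega$ we
have $N=\pm e$, $\tau=0$ and $H=H_\pm\geq0$. As $\sigma$ is odd in $N$,
(\ref{E0}) gives
\[
-H_+\sigma(e)=k-(k\cdot e)e=H_-\sigma(e).
\]
Hence $k$ is parallel to $e$. This is true for two orthogonal
eigenvectors, so $k=0$.

Suppose that $\sigma(e)\neq0$. Near each maximum point of $\ell$,
(\ref{E0}) gives $|H|\leq C_1|\tau|\leq C_2|\partial\ell|$. Since
$\Delta_\Gamma\ell=-He\cdot N$, the strong maximum principle shows that
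$\ell$ is constant near such a point. Then $\ell$ is constant on a
component of $\Gamma$, which is impossible. So every eigenvector of $a$
is an eigenvector of $\alpha$, and the lemma follows. \eop

From now on we assume the conclusions of Lemma \ref{coef}. The system
to be solved is
\begin{equation}\label{E}
2S\tau+H\sigma=Q\tau .
\end{equation}

\section{Rigidity}

Let $K$ be a compact connected $C^2$ submanifold of $\RR^n$ without
boundary, possibly a point. We call $\{x:\operatorname{dist}(x,K)<R\}$
a {\em regular tube} if $(q,\xi)\mapsto q+\xi$ is an embedding of the
bundle of normal vectors to $K$ with $|\xi|\leq R$.

Hypersurfaces with a constant nonzero principal curvature of constant
multiplicity are known to be tubes, see \cite{cr}, and \cite{st} for
surfaces. The main point of the next proof is to show that the
multiplicity is constant. For this we adapt the classical argument
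that a conic Lagrangian manifold through the zero section is a
conormal bundle.

\begin{theorem}\label{tube}
Let $n\geq2$, $b=0$ and $\alpha=\gamma I$. Suppose that $a$ has
eigenspaces $E_1,\dots,E_r$ with $r\geq2$. Then the problem is
symmetrizable if and only if $\Omega$ is a regular tube of radius
$2\gamma$ about a product $K_1\times\dots\times K_r$ of submanifolds
$K_i\subset E_i$.
\end{theorem}

\pro With $R=2\gamma$, equation (\ref{E}) reads $S\tau=\tau/R$. The
normal spaces of a product are invariant under $a$. On a tube about it
$\tau$ is therefore tangent to the normal spheres, and $S\tau=\tau/R$.
We prove the converse in four steps.

{\em Step 1.} Consider
\[
\Lambda=\{(q,\xi)=(x-RN(x),\,sN(x)):\ x\in\Gamma,\ s>0\}.
\]
This is a closed $n$-dimensional $C^1$ submanifold of
$\RR^n\times(\RR^n\setminus\{0\})$ on which $\xi\cdot dq=0$. Along the
flow $\dot x=R\,PaN$ on $\Gamma$ we have $\dot N=PaN$ and $\dot q=0$.
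Hence $\Lambda$ is invariant under $(q,\xi)\mapsto(q,e^{ta}\xi)$. Let
$q_i,\xi_i$ be the components in $E_i$, let $a_i$ be the corresponding
eigenvalue, and put $n_i=\dim E_i$. Then
$\sum e^{ta_i}\xi_i\cdot dq_i=0$ on $\Lambda$ for all $t$, so
\begin{equation}\label{forms}
\xi_i\cdot dq_i=0\quad\mbox{on }\Lambda,\qquad i=1,\dots,r.
\end{equation}
By Stokes' theorem the symplectic form of $E_i\times E_i$ also vanishes
on $\Lambda$. Thus the projection $T_i$ to $E_i\times E_i$ of a tangent
space $T$ of $\Lambda$ is isotropic, and $\dim T_i\leq n_i$. Since
$\dim T=n$, we get $T=T_1\oplus\dots\oplus T_r$ with each $T_i$
Lagrangian. By the rank theorem $\Lambda$ is locally a product of
submanifolds of the spaces $E_i\times E_i$.

By (\ref{forms}) the vector $(0,\xi_i)$ is symplectically orthogonal to
$T_i$, so it belongs to $T_i$. It follows that $\Lambda$ is invariant
under the map $h^i_s$ which multiplies $\xi_i$ by $s>0$ and fixes the
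other components.

{\em Step 2.} We show that the rank $k_i$ of $dq_i$ is locally constant
on $\Lambda$ and less than $n_i$.

At a point with $\xi_i=0$ the space $T_i$ is invariant under $h^i_s$,
so $k_i+\operatorname{rank}d\xi_i=n_i$. Both ranks are lower
semicontinuous. Hence the restriction of $k_i$ to $\{\xi_i=0\}$ is
locally constant. The open set $\{k_i=n_i\}$ lies in $\{\xi_i=0\}$ by
(\ref{forms}), so it is also closed. It is empty, because on each
component of $\Gamma$ the normal takes a value in $E_i$.

Since $\Lambda$ is closed, $h^i_0$ maps the open subset
$\{\xi\neq\xi_i\}$ of $\Lambda$ into $\Lambda\cap\{\xi_i=0\}$. On that
subset $q_i=q_i\circ h^i_0$ gives $k_i\leq k_i\circ h^i_0$, while
$k_i=k_i\circ h^i_s$ and semicontinuity give the reverse inequality. So
$k_i$ is locally constant on $\{\xi\neq\xi_i\}$.

Finally take a point with $\xi=\xi_i$, and let $j\neq i$. There
$\operatorname{rank}d\xi_j=n_j-k_j>0$, so the $j$th local factor of
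$\Lambda$ contains a point with $\xi_j\neq0$. In the local product $k_i$
depends only on the $i$th factor. Therefore the previous case applies.

{\em Step 3.} Let $\Gamma_0$ be a component of $\Gamma$. By Step 2 the map
$q=x-RN$ has constant rank $d\leq n-2$ on $\Gamma_0$, and the image $V$
of its differential is a sum of subspaces of the $E_i$. Each component
of a fibre of $q$ is a compact manifold of dimension $n-1-d\geq1$,
along which $V$ is constant and $N\perp V$. It lies in the sphere of
radius $R$ about $q$ in $q+V^\perp$, and by dimension it is the whole
sphere. These spheres are parametrized by a compact connected
$d$-manifold $K$, immersed by $q$, and $\Gamma_0$ is its normal sphere
bundle. The immersed manifold is of class $C^2$, because $V^\perp$ is
spanned by the $C^1$ fields obtained by restricting $N$ to local
sections.

Let $W_\xi$ be the shape operator of $K$. The map $\Phi(q,\xi)=q+\xi$
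is an immersion on $\{|\xi|=R\}$, so $I-W_\xi$ is invertible there. It
is positive definite when $q$ maximizes $\xi\cdot q$ on $K$. By
connectedness it is positive definite for all $|\xi|=R$, and by
convexity for all $|\xi|\leq R$. Thus $\Phi$ is a local diffeomorphism
of the disc bundle which embeds its boundary as $\Gamma_0$.

The number of preimages under $\Phi$ is locally constant off $\Gamma_0$,
so it is zero outside $\Gamma_0$. As $\Phi$ is open in the interior, no
interior point is mapped to $\Gamma_0$. The number is therefore one
inside $\Gamma_0$. Hence $K$ is embedded, $\Gamma_0$ bounds a regular tube
about $K$, and $N$ points out of this tube. So $\Omega$ lies inside each
component of its boundary. There is then only one component, and
$\Omega$ is the tube.

{\em Step 4.} The tangent spaces of $K$ split, so $K$ is locally a
product. For $q\in K$ let $\{q_1\}\times F(q)$ be the component through
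$q$ of $K\cap(\{q_1\}\times E_1^\perp)$. The germ at $q_1$ of the first
local factor of $K$ is locally constant along $F(q)$, hence constant.
By compactness a neighbourhood of $\{q_1\}\times F(q)$ in $K$ has the
form $M\times F(q)$. Thus $F(q)$ is locally independent of $q$, and
$K=K_1\times F$. Repeating the argument for $F$ completes the proof.
\eop

Now we turn to anisotropic boundary operators. Suppose that $a$ and
$\beta$ have the eigenvalues $a_1,\beta_1$ on a line $\RR e$, $|e|=1$,
and $a_2,\beta_2$ on $e^\perp$, where $a_1\neq a_2$ and
$\beta_1\neq\beta_2$. Put
\begin{equation}\label{const}
\lambda=\frac{\beta_2-\beta_1}{a_2-a_1},\qquad
D_i=2\beta_i+\lambda a_i,\qquad G=2\beta_1+(n-1)\lambda a_1 .
\end{equation}
We will use Alexandrov's theorem \cite{alex} that a compact connected
embedded $C^2$ hypersurface of Euclidean space, without boundary and
with constant mean curvature, is a round sphere.

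\begin{theorem}\label{rev}
Let $n\geq2$, $b=0$, and let $a,\alpha$ be as just described. The
problem is symmetrizable if and only if each component of $\Gamma$ is a
hypersurface of revolution about an axis parallel to $e$ whose meridian
curvature $\kappa$ satisfies
\begin{equation}\label{wein}
2B\kappa+\lambda AH=\beta_1\beta_2
\end{equation}
wherever $0<|e\cdot N|<1$. (For $n=2$ this means a curve symmetric about
the axis, with $H=\kappa$.) Such a domain exists if and only if
\begin{equation}\label{exist}
D_1>0,\qquad D_2>0,\qquad G\neq0 .
\end{equation}
If (\ref{exist}) holds and $G>0$, the domain is unique up to
translation and is strictly convex. If (\ref{exist}) holds and $G<0$,
there are infinitely many noncongruent domains and none is convex.
\end{theorem}

\pro Put $\ell=e\cdot x$ and $\eta=e\cdot N$. Where $\eta\in\{0,\pm1\}$
we have $\tau=\sigma=0$ and (\ref{E}) is void. Elsewhere $\tau$ is a
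nonzero multiple of $\partial\ell=Pe$, and
\[
\sigma=\frac{\lambda A}{B}\,\tau,\qquad Q\tau=\frac{\beta_1\beta_2}{B}\,\tau .
\]
So (\ref{E}) says that $S\partial\ell=\kappa\,\partial\ell$ with $\kappa$
given by (\ref{wein}). We write
$D=2B+\lambda A=D_1\eta^2+D_2(1-\eta^2)$.

Let $n=2$, so that $G=D_1$. The set where $D\kappa=\beta_1\beta_2$ is
closed and meets each component of $\Gamma$. It is open, because
$\kappa\neq0$ on it and so the zeros of $\tau$ in it are isolated. Hence
it is all of $\Gamma$. The outer component gives $D_1,D_2>0$. Then
$\kappa>0$ everywhere, so there is no other component. Conversely the
positive even function $D/(\beta_1\beta_2)$ of $N$ is the radius of
curvature of exactly one oval up to translation, and this oval is
symmetric. From now on let $n\geq3$.

{\em Step 1.} Assume (\ref{E}). The field $\partial\eta=S\partial\ell$ is
parallel to $\partial\ell$ on $U=\{|\eta|<1\}$. (On $\{\eta=0\}$ this
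follows by continuity, or from $\partial\eta=0$ at interior points.) So
$\eta$ is locally a function of $\ell$ in $U$. Each component of $U$,
which we call a zone, is therefore fibred over an interval by compact
connected level hypersurfaces of $\ell$ on which $\eta$ is constant.
Their projections to $e^\perp$ move with a normal speed depending only
on $\ell$, so they are parallel.

In each zone there is a level with $\eta\neq0$, since $|\eta|\to1$ at
the ends. On it $\kappa=d\eta/d\ell$ is constant, and so is $H$ by
(\ref{wein}) and $\lambda\neq0$. The mean curvature
$(H-\kappa)/\sqrt{1-\eta^2}$ of this level in its hyperplane is then
constant, and the level is a sphere. Hence the zone is rotational.

Near each end of a zone the radius is monotone. So the end is either a
point of the axis, which we call a pole, or a sphere, which we call a
ridge. Passing to the limit in (\ref{wein}) we get
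\begin{equation}\label{ends}
G\kappa=\beta_1\beta_2\ \mbox{ at a pole},\qquad
D_1\kappa=\beta_1\beta_2\ \mbox{ on a ridge}.
\end{equation}
As $\kappa\neq0$ on a ridge, there is a zone on its other side, and it
has the same axis. By (\ref{ends}) and the uniform continuity of $S$,
every zone contains a point where $|\partial\ell|$ exceeds a fixed
positive number. So there are finitely many zones, and each component
of $\Gamma$ is a finite chain of closed zones with a common axis. This
proves the first assertion, whose converse part is clear.

{\em Step 2.} Let $r$ be the distance to the axis, $\omega$ the radial
unit vector and $N=\cos\theta\,e+\sin\theta\,\omega$. In arc length on
the meridian, (\ref{wein}) becomes
\begin{equation}\label{ode}
\dot r=\cos\theta,\quad\dot\ell=-\sin\theta,\quad
D\dot\theta=F:=\beta_1\beta_2-(n-2)\lambda A\,\frac{\sin\theta}{r}.
\end{equation}
With $z=\sin\theta$ we have $dz/dr=\kappa$ where $\cos\theta\neq0$.

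At a highest point of $\Gamma$ we have $\kappa\geq0$. By (\ref{ends}),
$G>0$ if it is a pole and $D_1>0$ if it is on a ridge. Since $D_1$ lies
between $G$ and $2\beta_1$, we get $D_1>0$ in both cases. If $\lambda>0$
then $D_2>0$. If $\lambda<0$, follow the meridian outwards from the
highest point. We have $D\kappa\geq\beta_1\beta_2$ while $0\leq z\leq1$.
So $D$ stays positive and $z$ increases to $1$, and again $D_2>0$.

Assume henceforth that $D_1,D_2>0$, so that (\ref{ode}) is regular for
$r>0$. We record two facts.

(a) At a zero of $F$ we have $dF/dr=\beta_1\beta_2/r>0$. So $F$, once
positive, stays positive as $r$ increases. Since $F\to\beta_1\beta_2$ as
$r\to\infty$, the solution then reaches $z=1$ at a finite radius $r_2$,
with $\kappa>0$.

(b) If a solution arrives at $\cos\theta=0$ from $\cos\theta\neq0$ in
finite arc length, then $\kappa\neq0$ there, as otherwise $(r,\theta)$
would be an equilibrium. So the meridian continues to satisfy
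(\ref{ode}) past this point. By uniqueness it continues as its own
mirror image in the line $\ell=\mbox{const}$.

Suppose that the highest point is on a ridge, and follow the meridian
inwards. Then $z<0$, and $z$ cannot return to $0$ at $r>0$ because
$dz/dr>0$ at each zero. If $z$ reaches $-1$ at some $r_1>0$, then $F>0$
on $[r_1,r_2]$ by (a) and (b). The heights at $r_1$ and $r_2$ differ by
\[
\int_{-\pi/2}^{\pi/2}\frac{D\sin\theta}{F}\,d\theta
=\int_{-\pi/2}^{\pi/2}D\sin\theta\Big(\frac1F-\frac1{\beta_1\beta_2}\Big)d\theta ,
\]
which is not zero since the last integrand has the sign of $\lambda$.
Repeated reflection then makes $\Gamma$ unbounded. Hence the meridian
reaches a pole, where $\kappa=\lim z/r\leq0$, and (\ref{ends}) gives
$G<0$.

We have proved that (\ref{exist}) is necessary. Moreover the highest
point is a pole if $G>0$. If $G<0$ it is on a ridge and $\Omega$ is not
convex.

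{\em Step 3.} Assume (\ref{exist}). In the time $\log r$, the pair $r$
and $v=z/r$ satisfies
\[
r'=r,\qquad v'=\frac{\beta_1\beta_2-(D+(n-2)\lambda A)v}{D},
\]
where $A$ and $D$ are evaluated at $z=rv$. A solution gives a surface
which is $C^2$ at a pole exactly when it tends to the equilibrium
$(0,\beta_1\beta_2/G)$ as $r\to0$. The eigenvalues there are $1$ and
$-G/D_1$.

If $G>0$ the equilibrium is a saddle, and there is exactly one such
orbit with $r>0$. By (a) and (b) it gives a closed strictly convex
hypersurface. There is no inner boundary component, since at its
highest point we would have $\kappa\leq0$, contrary to (\ref{ends}).

If $G<0$ the equilibrium is a source, and its open backward basin
contains the line $r=0$. For small $r_0>0$ the orbit through $(r_0,0)$
therefore comes from the equilibrium, with $v$ bounded independently of
$r_0$. It gives a pole which lies $O(r_0^2)$ below a ridge of radius
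$r_0$. Beyond the ridge $dz/dr\geq\beta_1\beta_2/\max D$, because
$\lambda<0$. So the meridian descends by at least a fixed multiple of
$(r_2-r_0)^2$ before $z=1$. Also $r_2/r_0\to\infty$ as $r_0\to0$, by
continuous dependence on the initial point. For small $r_0$ the whole
arc thus lies above its end point, and reflection gives an embedded
$C^2$ hypersurface. Different $r_0$ give noncongruent domains. \eop

\section{Integrability}

In this section we dispose of the remaining case in dimension three.

\begin{theorem}\label{triax}
Let $n=3$. If $a$ has three distinct eigenvalues and $\alpha$ is not a
scalar matrix, then the problem is not symmetrizable on any domain.
\end{theorem}

We will show that $H$ would have to be an algebraic function of $N$,
and then that it has no possible expansion where the complexified
normal tends to infinity. A passage to complex isotropic directions is
used in a similar spirit for billiards in \cite{bm}.

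By Lemma \ref{coef} we may assume that $b=0$ and that $a$ and $\beta$
are diagonal. Put $C=a\beta N\cdot N$. In terms of the gradient on the
unit sphere,
\begin{equation}\label{grads}
2\tau=\nabla\log A,\qquad2\sigma=\nabla\log B,\qquad
2Q\tau=\frac BA\,\nabla\frac CB .
\end{equation}
Let $z$ be a stereographic coordinate and $w=-1/\bar z$. Then
\[
N=\frac{(1-zw,\ i(1+zw),\ z+w)}{z-w},\qquad
dN\cdot dN=\frac{4\,dz\,dw}{(z-w)^2},
\]
and $A,B,C$ are symmetric rational functions of $z,w$.

Consider a smooth piece of surface which satisfies (\ref{E}), with
$\det S>0$ and $\tau\neq0$. We parametrize it by $N$ and put $u=1/H$.
For a tangent vector $X$ write $X_z=X\cdot N_z$ and $X_w=X\cdot N_w$.
Since $S$ is symmetric with trace $H$, there are functions $p,\tilde p$
such that
\[
2(SX)_z=H(X_z-pX_w),\qquad2(SX)_w=H(X_w-\tilde pX_z).
\]
By (\ref{grads}), equation (\ref{E}) means that
\begin{equation}\label{p}
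p=p_0-up_1,\qquad p_0=\frac{(\log AB)_z}{(\log A)_w},\qquad
p_1=\frac BA\,\frac{(C/B)_z}{(\log A)_w},
\end{equation}
and $\tilde p=\tilde p_0-u\tilde p_1$, where
$\tilde p_j(z,w)=p_j(w,z)$. The tensor $S^{-1}$ on the sphere has trace
$T=4u/(1-p\tilde p)$. Its Codazzi equations, written for
$Y=T/(z-w)^2$, are
\begin{equation}\label{cod}
Y_z+\frac{2Y}{z-w}=(pY)_w,\qquad Y_w-\frac{2Y}{z-w}=(\tilde pY)_z .
\end{equation}
Put $z=t+\ep$, $w=t-\ep$, $p=m+d$ and $\tilde p=m-d$. Then
\begin{equation}\label{Y}
Y=\frac{u}{\ep^2(1-m^2+d^2)},
\end{equation}
and the sum and difference of the equations (\ref{cod}) give
\begin{eqnarray}
((m-1)Y)_t&=&(d\,Y)_\ep,\label{C1}\\
((m+1)Y)_\ep+2Y/\ep&=&(d\,Y)_t.\label{C2}
\end{eqnarray}

We now regard $t,\ep$ as independent complex variables and expand the
coefficients at $\ep=0$. The functions $4\ep^2A$, $4\ep^2B$, $4\ep^2C$
are polynomials, even in $\ep$. Their values $\hat A,\hat B,\hat C$ at
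$\ep=0$ are the quadratic forms of $a,\beta,a\beta$ on the isotropic
vector $(1-t^2,i(1+t^2),2t)$. Such a polynomial in $t$ vanishes
identically only for a scalar matrix, so $\hat A,\hat B\not\equiv0$.
Put $\xi=\hat A'/\hat A$ and $\eta=\hat B'/\hat B$, and write
\[
4\ep^2A=\hat A\,(1+\xi_2\ep^2+O(\ep^4)),\qquad
4\ep^2B=\hat B\,(1+\eta_2\ep^2+O(\ep^4)).
\]
Then
\begin{eqnarray*}
p_0&=&\frac{-4+(\xi+\eta)\ep+2(\xi_2+\eta_2)\ep^2+(\xi_2+\eta_2)'\ep^3}
{2+\xi\ep-2\xi_2\ep^2+\xi_2'\ep^3}+O(\ep^4)\\
&=&-2+c_1\ep+c_2\ep^2+c_3\ep^3+O(\ep^4),
\end{eqnarray*}
where
\begin{equation}\label{cs}
c_1=\frac{3\xi+\eta}{2},\quad c_2=\eta_2-\xi_2-\frac{\xi c_1}{2},\quad
c_3=\frac{3\xi_2'+\eta_2'}{2}+\xi_2c_1-\frac{\xi c_2}{2}.
\end{equation}
Notice that $\tilde p_j(t,\ep)=p_j(t,-\ep)$. So $m$ is formed from the
even parts of $p_0,p_1$ in $\ep$, and $d$ from their odd parts.

\begin{lemma}\label{obstr}
Let $m$ and $d$ be Puiseux series in $\ep$, with coefficients algebraic
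in $t$, such that
\[
m=-2+c_2\ep^2+O(\ep^4),\qquad d=c_1\ep+c_3\ep^3+O(\ep^5).
\]
Then the linear system (\ref{C1}), (\ref{C2}) for $Y$ does not satisfy
its compatibility condition. In particular it has no nonzero solution.
\end{lemma}

\pro With $Y_t/Y=F_1$ and $Y_\ep/Y=2/\ep+F_2$ the system reads
\begin{eqnarray*}
(m-1)F_1-d\,F_2&=&d_\ep+2d/\ep-m_t,\\
(m+1)F_2-d\,F_1&=&d_t-m_\ep-2(m+2)/\ep .
\end{eqnarray*}
Its determinant is $3$ at $\ep=0$. Solving it gives
$F_1=-c_1+\phi_2\ep^2+O(\ep^4)$ and $F_2=\phi_1\ep+O(\ep^3)$, where
\[
\phi_1=c_1^2-c_1'+4c_2,\qquad3\phi_2=c_2'-5c_3-c_1c_2-c_1\phi_1 .
\]
The compatibility condition $\partial_tF_2=\partial_\ep F_1$ requires
$\phi_1'=2\phi_2$. We show that this fails at a zero $t_0$ of
\[
\hat A=(a_1-a_2)(t^4+1)+2(2a_3-a_1-a_2)t^2 .
\]
Since the $a_i$ are distinct, the four zeros are simple. The same holds
for $\hat B$ if the $\beta_i$ are distinct. If two of the $\beta_i$
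coincide, $\hat B$ vanishes only where a coordinate of the isotropic
vector vanishes, and $\hat A\neq0$ there. So $\hat B$ has at most a
simple zero at $t_0$, and $\xi_2,\eta_2$ have at most simple poles.

With $s=t-t_0$, formulas (\ref{cs}) give
\[
c_1\sim\frac{\delta}{s},\qquad c_2\sim-\frac{\delta}{2s^2},\qquad
c_3\sim\frac{\delta}{4s^3},\qquad\mbox{where }\delta=\frac32\mbox{ or }2 .
\]
Hence $s^2\phi_1\to\delta^2-\delta$ and
$3s^3\phi_2\to-\delta^3+\frac32\delta^2-\frac14\delta$. It follows that
\[
3s^3(\phi_1'-2\phi_2)\to2\delta^3-9\delta^2+\frac{13}{2}\delta ,
\]
which equals $-15/4$ or $-7$. \eop

\noindent{\bf Proof of Theorem \ref{triax}. \hspace{2mm}}
Suppose that (\ref{E}) holds on $\Gamma$.

{\em Step 1.} Near a point of $\Gamma$ farthest from the origin we have
$\det S>0$. The rational function $1-p_0\tilde p_0$ equals $-3$ at
$\ep=0$, so we may pass to an open piece on which neither it nor $\tau$
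vanishes. Formula (\ref{p}) needs only $C^2$ regularity, and shows that
\[
S=S_0(N)+HS_1(N),\qquad\det S_1=(1-p_0\tilde p_0)/4\neq0 .
\]
If the piece is the graph of $\psi$, then
$D^2\psi=M_0(D\psi)+HM_1(D\psi)$ with $M_0,M_1$ smooth and $M_1$
invertible. The rows of $D^2\psi$ are curl free as distributions. These
two equations can be solved for $DH$, and they show that $DH$ is
continuous. Hence $\psi\in C^3$, and by iteration the piece is smooth.

{\em Step 2.} We show that $u$ is algebraic. The derivative of
$S^{-1}=u(S_1+uS_0)^{-1}$ with respect to $u$ is
$(S_1+uS_0)^{-1}S_1(S_1+uS_0)^{-1}$. It is invertible both on our
solution and at $u=0$. Up to a nonzero factor, its determinant is that
of the coefficients of $u_z,u_w$ in (\ref{cod}). So (\ref{cod}) can be
written as
\[
u_z=\Phi(z,w,u),\qquad u_w=\Psi(z,w,u),
\]
with rational $\Phi=u\Phi_0+O(u^2)$ and $\Psi=u\Psi_0+O(u^2)$. On the
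solution we must have
\[
0=\Phi_w+\Phi_u\Psi-\Psi_z-\Psi_u\Phi .
\]
The right hand side is a rational function of $(z,w,u)$ whose linear
term in $u$ is $u(\partial_w\Phi_0-\partial_z\Psi_0)$. The linearized
system $u_z=u\Phi_0$, $u_w=u\Psi_0$ is (\ref{cod}) with $p=p_0$ and
$\tilde p=\tilde p_0$, after multiplying the unknown by a fixed
function. By Lemma \ref{obstr} the linear term is not zero. Thus $u$
satisfies a nontrivial polynomial equation.

On a smaller open set $u$ is therefore a holomorphic branch of an
algebraic function of $(z,w)$. A holomorphic function vanishing on an
open part of $\{w=-1/\bar z\}$ vanishes identically. So (\ref{C1}) and
(\ref{C2}) hold for this algebraic function, and hence for its Puiseux
expansion
\[
u=u_0(t)\ep^l+\mbox{higher powers of }\ep,\qquad
l\in\mathbb{Q},\quad u_0\not\equiv0 .
\]
We write $\ord$ for the lowest exponent of $\ep$ in a series. It
remains to exclude every $l$. From (\ref{p}),
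\begin{equation}\label{p1}
p_1=\frac{\hat B}{2\hat A}\Big(\frac{\hat C}{\hat B}\Big)'\ep+O(\ep^2).
\end{equation}

{\em Step 3.} Suppose that $\ord(up_1)>0$. Then $m\to-2$, $d\to0$ and
$\ord Y=l-2$. The terms of order $l-3$ in (\ref{C2}) give
$-(l-2)+2=0$, so $l=4$. Now $m$ and $d$ satisfy the assumptions of
Lemma \ref{obstr}, a contradiction.

{\em Step 4.} Suppose that $j=-\ord(up_1)\geq0$ and that $\hat C/\hat B$
is not constant. By (\ref{p1}), $l=-j-1$, $\ord d=-j$ and
$\ord(m+2)\geq1-j$. Equation (\ref{C1}) gives
$\ord(d\,Y)_\ep\geq\ord(d\,Y)$. This is possible only if $\ord(d\,Y)=0$,
so $\ord Y=j$. If $j=0$, then $2Y/\ep$ is the only term of order $-1$
in (\ref{C2}), which is impossible. If $j>0$, then (\ref{Y}) gives
$\ord Y=l-2+2j=j-3$, again a contradiction.

{\em Step 5.} Suppose finally that $j=-\ord(up_1)\geq0$ and
$\hat C=h\hat B$ for a constant $h$. Then
\begin{equation}\label{affine}
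(a-hI)\beta=h_1I
\end{equation}
for a constant $h_1$, which is not zero because $a$ is not scalar. So
$C/B=h+h_1/B$ and
\[
p_1=-\frac{h_1}{A}\,\frac{(\log B)_z}{(\log A)_w}
=\frac{4h_1\ep^2}{\hat A}\Big(1-\frac{\xi+\eta}{2}\,\ep+O(\ep^2)\Big).
\]
Hence $l=-j-2$, $\ord(m+2)=-j$ and $\ord d\geq1-j$. If $j>0$, then
(\ref{Y}) gives $\ord Y=j-4$. The first term of (\ref{C2}) then has
order $-5$ and the others have higher order, which is impossible.

So $j=0$. Let $m_*$ be the value of $m$ at $\ep=0$. By (\ref{Y}) we have
$\ord Y\leq-4$, and (\ref{C2}) gives $(m_*+1)\ord Y+2=0$. Thus
$-1<m_*\leq-1/2$. Going back to (\ref{Y}) we find $\ord Y=-4$, and so
$m_*=-1/2$. This means that $up_1\to-3/2$. Therefore the leading
coefficients of $u$ and $Y$ are constant multiples of $\hat A$, and
\[
d=\Big(c_1-\frac34(\xi+\eta)\Big)\ep+o(\ep)=\frac{3\xi-\eta}{4}\,\ep+o(\ep).
\]
The terms of order $-4$ in (\ref{C1}) now give
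$-\frac32\xi=-\frac34(3\xi-\eta)$, that is, $\xi=\eta$. So
$\hat B/\hat A$ is a constant $\lambda\neq0$, and $\beta=\lambda a+\mu I$
for some $\mu$. By (\ref{affine}) the three eigenvalues of $a$ are roots
of one quadratic polynomial. This contradiction completes the proof.
\eop

\section{Main result}

\begin{theorem}\label{main}
Let $n=2$ or $3$ and let $\Omega\subset\RR^n$ be a bounded connected open
set with a $C^2$ boundary. The constant coefficient problem (\ref{ops})
is symmetrizable if and only if $b=0$ and one of the following holds.
\begin{description}
\item[(i)] Both $a$ and $\alpha$ are scalar matrices. The domain is
arbitrary.
\item[(ii)] $\alpha=\gamma I$, $a$ is not scalar, and $\Omega$ is a ball of
radius $2\gamma$.
\item[(iii)] $n=3$, $\alpha=\gamma I$, $a$ has a two-dimensional
eigenspace, and $\Omega$ is a regular tube of radius $2\gamma$ about a
closed curve in a plane parallel to that eigenspace.
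\item[(iv)] $a$ and $\alpha$ each have exactly two distinct eigenvalues,
with the same eigenspaces, (\ref{exist}) holds, and $\Omega$ is one of the
domains of Theorem \ref{rev}.
\end{description}
In all cases the measures in (\ref{green}) are $dx$ and
$a^{ij}\nu^i\nu^j\,ds$, up to a common constant factor.
\end{theorem}

\pro In case (i) we have $\tau=\sigma=0$, so (\ref{E}) holds. The other
cases are symmetrizable by Theorems \ref{tube} and \ref{rev}.

Conversely let the problem be symmetrizable. By Lemma \ref{coef}, $b=0$
and $\alpha$ is scalar on each eigenspace of $a$. If $a$ is scalar we are
in case (i). If $\alpha$ is scalar and $a$ is not, we apply Theorem
\ref{tube}. A factor $K_i$ is a point when $\dim E_i=1$, and a point or
a closed curve when $\dim E_i=2$. This gives (ii) or (iii). If neither
matrix is scalar, Theorem \ref{triax} shows that $a$ has exactly two
distinct eigenvalues, and Theorem \ref{rev} gives (iv). The measures are
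given by Lemma \ref{crit}. \eop

\section{Remarks}

Formula (\ref{defect}) shows what becomes of the adjoint equation of
\cite{luo} for the operators (\ref{ops}). Let the objective functional
be $\int_\Omega f(x,y)\,dx+\int_\Gamma g(s,y,u)\,ds$, where $u$ is now the
control. Suppose that $z\in C^2(\bar\Omega)$ solves the linearized state
equation $\LL z=0$, $\BB z=\varphi_yz+\varphi_uv$. Suppose also that
$\Gamma$ is of class $C^3$ and that $w\in C^2(\bar\Omega)$ solves
\[
\LL w=-\frac{f_y}{\rho},\qquad
\BB w-2Z\cdot\partial w-\frac{\partial_i(\rho AZ^i)}{\rho A}\,w
=\varphi_yw-\frac{g_y}{\rho A}.
\]
Then
\[
\int_\Omega f_yz\,dx+\int_\Gamma(g_yz+g_uv)\,ds
=\int_\Gamma(g_u-\rho A\varphi_uw)\,v\,ds .
\]
For $n=2,3$ the additional terms containing $Z$ are absent from the
adjoint operator exactly in the cases of Theorem \ref{main}.

The anisotropic examples owe their existence to the second order
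boundary term. If it is omitted, then $Z=\tau$, which vanishes on $\Gamma$
only when $a$ is scalar.

A natural special case is $\alpha=\gamma a$ with $n=3$, $b=0$ and $a$ not
scalar. By Theorem \ref{main}, a symmetrizable domain exists if and
only if $a$ has eigenvalues $a_1,a_2,a_2$ with $1/2<a_2/a_1<2$. It is
unique up to translation and convex when $a_1<a_2$, and it is never
convex when $a_2<a_1$.

The $C^2$ assumption in Theorem \ref{tube} cannot be weakened to
$C^{1,1}$. The $2\gamma$-neighbourhood of a rectangular box whose edges
are eigenvectors of $a$ satisfies $S\tau=\tau/(2\gamma)$ almost
everywhere. So (\ref{green}) holds on it when $\alpha=\gamma I$ and $b=0$.

Finally, for $n\geq4$ our results leave one case open, namely that in
which $\alpha$ is not scalar and all eigenvalues of $a$ have multiplicity
at most $n-2$. There we have only Lemmas \ref{crit} and \ref{coef}. The
proof of Theorem \ref{triax} uses the fact that (\ref{E}) determines $S$
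from $N$ and $H$, which is no longer true in higher dimensions.

\end{document}
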